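\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Symmetric Anti-norms and Lieb's Concavity Theorem\\ for Irreducible Characters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lieb's concavity theorem holds for every symmetric anti-norm that satisfies the H\"older inequality. The functions $A\mapsto\|\pi_\lambda(A)\|_t^{1/|\lambda|}$, where $\pi_\lambda$ is a nontrivial irreducible polynomial representation of $GL_n$, always satisfy this inequality, and we ask when they are anti-norms. If consecutive entries of $(\lambda_1,\dots,\lambda_n)$ differ by at most $g\ge1$, we prove that $0<t\le 1/(g+1)$ suffices in every dimension and degree. The same holds for quotients of two such characters with nested diagrams. This is a Marcus--Lopes inequality for Schur polynomials, and for quotients $1/(g+1)$ is the best constant depending only on $g$. We obtain the joint concavity of $[\tr\pi_\lambda(B^{q/2}K^*A^pKB^{q/2})^s]^{1/|\lambda|}$ for $0<p,q\le1$ and $0<s(p+q)\le1/(g+1)$. For the $k$-th symmetric power and the same $p,q$, the exact range of $s>0$ is $s(p+q)\le3/(k+2)$. The main tool is a zero-free sector for Schur polynomials, of optimal aperture $\pi/(g+1)$.
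\end{abstract}

\section{Introduction}

Throughout, $n\ge2$, $\mathcal{M}_n$ denotes the complex $n\times n$ matrices and $\mathcal{P}_n$ the positive definite ones. The $\alpha$-$z$ R\'enyi relative entropies \cite{AD15} are built from the trace function
\[
\Psi_{p,q,s}(A,B)=\tr\big(B^{\frac q2}K^*A^pKB^{\frac q2}\big)^s,\qquad A,B\in\mathcal{P}_n,\quad K\in\mathcal{M}_n .
\]
For $\alpha<1$, their data processing inequality rests on the joint concavity of $\Psi_{p,q,s}$ in the range
\begin{equation}\label{range}
0<p,q\le1,\qquad 0<s\le \frac1{p+q}.
\end{equation}
The case $s=1$ is Lieb's theorem \cite{Lieb73}. The whole range was reached through \cite{Eps73,CL08,Hia13,CFL16}, and the convex counterpart was completed by Zhang \cite{Z20}.

The trace can be replaced by other functions. A symmetric anti-norm \cite{BH11} is a continuous function $N\ge0$ on $\mathcal{P}_n$ which is unitarily invariant, homogeneous of degree one and superadditive. By means of a variational representation, Shi \cite[Theorem 4.4]{Shi19} proved that $N((B^{q/2}K^*A^pKB^{q/2})^s)$ is jointly concave in the range \eqref{range} whenever the anti-norm $N$ satisfies the H\"older inequality
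\begin{equation}\label{holder}
N(|ST|^r)^{\frac1r}\le N(|S|^{r_1})^{\frac1{r_1}}N(|T|^{r_2})^{\frac1{r_2}},\qquad r_1,r_2>0,\quad \frac1r=\frac1{r_1}+\frac1{r_2}.
\end{equation}
For $s\ge1$, Huang had treated the $k$-traces \cite{H20}, then concave functions with the H\"older property \cite{H19a}, and finally all monotone concave unitarily invariant functions \cite{H19b}.

To apply these theorems one must already know that $N$ is concave. The examples of anti-norms satisfying \eqref{holder} listed in \cite{Shi19,H19a} all have the form $\|\wedge^kA\|_t^{1/k}$ with $0<t\le1$, where $\|X\|_t=(\tr|X|^t)^{1/t}$. They satisfy \eqref{holder} because $\wedge^k$ is multiplicative and commutes with the adjoint, and this reason applies to every representation. So it is natural to ask which representations give anti-norms, and for which $t$.

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$ be a partition and $|\lambda|=\sum\lambda_j$. Let $\pi_\lambda$ be the corresponding irreducible representation of $GL_n$, normalized by $\pi_\lambda(X^*)=\pi_\lambda(X)^*$. Its character $\chi_\lambda(X)=\tr\pi_\lambda(X)$ is the Schur polynomial
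\begin{equation}\label{weyl}
\chi_\lambda(x_1,\dots,x_n)=\frac{\det(x_i^{\ell_j})}{\det(x_i^{n-j})},\qquad \ell_j=\lambda_j+n-j,
\end{equation}
evaluated at the eigenvalues of $X$. We write $\mu\subsetneq\lambda$ if $\mu\ne\lambda$ and $\mu_j\le\lambda_j$ for all $j$. For such a pair and $t>0$, define
\[
N_{\lambda,\mu,t}(A)=\left(\frac{\chi_\lambda(A^t)}{\chi_\mu(A^t)}\right)^{\frac1{t(|\lambda|-|\mu|)}},\qquad
N_{\lambda,t}(A)=N_{\lambda,0,t}(A)=\|\pi_\lambda(A)\|_t^{1/|\lambda|}.
\]
The associated functions of two matrices are
\[
\Psi^\lambda_{p,q,s}(A,B)=\chi_\lambda\Big(\big(B^{\frac q2}K^*A^pKB^{\frac q2}\big)^s\Big).
\]
By Schur--Weyl duality, those with $|\lambda|=d$ are, up to multiplicities, the blocks into which $\Psi_{p,q,s}$ splits on $d$ copies of the system.

Since each monomial of $\chi_\lambda(x^t)$ is concave when $t|\lambda|\le1$, it is elementary that $N_{\lambda,t}$ is an anti-norm for $t\le1/|\lambda|$. We show that the degree can be replaced by the largest gap
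\[
g(\lambda)=\max_{1\le j<n}(\lambda_j-\lambda_{j+1}).
\]
Let $g\ge1$ be an integer and $g(\lambda),g(\mu)\le g$. Then $N_{\lambda,\mu,t}$ is an anti-norm for $0<t\le1/(g+1)$ (Theorem \ref{anti}), and Lieb's theorem holds for $\Psi^\lambda_{p,q,s}/\Psi^\mu_{p,q,s}$, raised to the power $1/(|\lambda|-|\mu|)$, when $K$ is invertible, $0<p,q\le1$ and $0<s(p+q)\le1/(g+1)$ (Theorem \ref{lieb}). No larger constant works for all $n,\lambda,\mu$, even among the quotients that satisfy \eqref{holder}.

For the $k$-th symmetric power the exact constant is $3/(k+2)$ (Theorems \ref{sym} and \ref{liebsym}). For example, if $0<p,q\le1$ and $M=K^*A^pKB^q$, then
\[
(A,B)\mapsto\big[(\tr M)^2+\tr M^2\big]^{1/2}
\]
is jointly concave for every $K$ if and only if $p+q\le3/4$. For single characters ($\mu=0$), the best constant depending only on $g$ therefore lies between $1/(g+1)$ and $3/(g+2)$. We do not determine it.

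The closest earlier results concern special shapes. For exterior powers, $N_{\lambda,\mu,1}$ is an anti-norm by the Marcus--Lopes inequality \cite{ML57}, and Sra \cite{Sra18} extended this to $0<t\le1$; for these shapes his range is larger than our general one. For symmetric powers, $N_{\lambda,t}$ is convex when $t\ge1$ \cite{McL59,Sra18}, and the case $n=2$ of Theorem \ref{sym} is contained in the work of Losonczi and P\'ales on Stolarsky means \cite{LP98}. For general $\lambda$, Huh, Matherne, M\'esz\'aros and St.~Dizier \cite{HMMS22} proved log-concavity after each monomial $x^\alpha$ is divided by $\alpha!$, but the resulting polynomial is in general no longer a character.

Our proofs combine two classical methods. The first is the counting of zeros in a sector by Descartes' rule and the argument principle, which goes back to Obreschkoff and Schoenberg \cite{Sch36}; see also \cite{Voo76}. The second is Epstein's use of Pick functions \cite{Eps73}, as developed by Hiai \cite{Hia13}. The idea that a zero-free sector yields concavity in fractional powers of the variables appears, for multiaffine polynomials, in \cite{AASV21}.

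Section 2 locates the zeros of Schur polynomials. Section 3 constructs the anti-norms and proves that the constants are optimal. Section 4 contains the extensions of Lieb's theorem.

\section{Zeros of Schur Polynomials in a Sector}

For $0<\theta\le2\pi$ put $\Gamma_\theta=\{ue^{i\varphi}:u>0,\ 0<\varphi<\theta\}$, so that $\Gamma_\pi$ is the upper half-plane. The angle between two nonzero complex numbers is denoted by $\angle(a,b)\in[0,\pi]$. We begin with a complex rule of signs in the spirit of \cite{Sch36}. Its equality case is what we shall mainly use.

\begin{theorem}\label{count}
Let $r\ge1$, let $0\le m_0<\dots<m_r$ be integers, and let $\theta>0$ satisfy $\theta_j:=(m_j-m_{j-1})\theta<\pi$ for $1\le j\le r$. A nonzero polynomial $P(z)=\sum_{j=0}^rc_jz^{m_j}$ has at most $r$ zeros in $\Gamma_\theta$, counted with multiplicity. If it has exactly $r$, then no $c_j$ vanishes and
\[
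-c_{j-1}/c_j\in\Gamma_{\theta_j},\qquad 1\le j\le r .
\]
\end{theorem}

\begin{proof}
Let $Z$ be the number of zeros in $\Gamma_\theta$. Call $P$ generic if no $c_j$ vanishes and $P$ has no zero on the two open rays bounding $\Gamma_\theta$. Suppose first that $P$ is generic, and put $w_j=-c_{j-1}/c_j$. Let $\Delta_0$ and $\Delta_\theta$ be the increments of a continuous argument of $P$ along the two rays, traversed outwards.

On the positive axis this argument takes every value in an open interval $I$ of length $|\Delta_0|$. Hence the real polynomial $u\mapsto\im(e^{-i\varphi}P(u))$ has at least $\#(I\cap(\varphi+\pi\mathbb{Z}))$ positive zeros. By Descartes' rule, for almost every $\varphi$ this number is at most the number of $j$ for which the line $e^{i\varphi}\mathbb{R}$ separates $c_{j-1}$ from $c_j$. Integration over $\varphi\in[0,\pi)$ gives
\[
|\Delta_0|\le\sum_{j=1}^r\angle(c_{j-1},c_j)=\sum_{j=1}^r\big(\pi-\angle(1,w_j)\big).
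\]
The same estimate for $P(e^{i\theta}z)$ gives $|\Delta_\theta|\le\sum_j(\pi-\angle(w_j,e^{i\theta_j}))$. By the argument principle, $2\pi Z=\Delta_0-\Delta_\theta+(m_r-m_0)\theta$. Therefore
\[
2\pi(r-Z)\ge\sum_{j=1}^r\big[\angle(1,w_j)+\angle(w_j,e^{i\theta_j})-\theta_j\big].
\]
Since $\angle(1,e^{i\theta_j})=\theta_j<\pi$, each bracket is nonnegative, and it vanishes only if $w_j\in\overline{\Gamma_{\theta_j}}$. Thus $Z\le r$, and $Z=r$ implies
\begin{equation}\label{closed}
-c_{j-1}\overline{c_j}\in\overline{\Gamma_{\theta_j}},\qquad 1\le j\le r.
\end{equation}

Generic polynomials are dense. Indeed, after making $c_1,\dots,c_r$ nonzero, one only has to choose $c_0$ outside a set of planar measure zero. For an arbitrary $P\ne0$, Rouch\'e's theorem shows that all nearby polynomials with the same exponents have at least $Z$ zeros in $\Gamma_\theta$. Hence $Z\le r$. If $Z=r$, then by density \eqref{closed} holds on a neighbourhood of $(c_0,\dots,c_r)$. The map $(a,b)\mapsto-a\overline b$ from $\mathbb{C}^2$ to $\mathbb{C}$ is open, so $-c_{j-1}\overline{c_j}$ lies in the interior $\Gamma_{\theta_j}$ of the closed sector. This proves the second assertion.
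\end{proof}

\begin{theorem}\label{sector}
Let $g\ge1$, $0<\theta\le\pi/(g+1)$ and $x\in\Gamma_\theta^n$.
\begin{enumerate}
\item[(i)] If $g(\lambda)\le g$, then $\chi_\lambda(x)\ne0$.
\item[(ii)] If $\mu\subsetneq\lambda$, $|\lambda|-|\mu|=1$ and $g(\lambda),g(\mu)\le g$, then $\chi_\lambda(x)/\chi_\mu(x)\in\Gamma_\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since the sector is open, we may decrease $\theta$ and assume $(g+1)\theta<\pi$. For $m\ge0$, let $v_m\in\mathbb{C}^n$ be the vector of divided differences
\[
v_m=\big([x_1]z^m,\ [x_1,x_2]z^m,\ \dots,\ [x_1,\dots,x_n]z^m\big).
\]
By Newton's interpolation formula, $\sum c_mv_m=0$ exactly when $\prod_i(z-x_i)$ divides $\sum c_mz^m$. Moreover,
\[
\chi_\lambda(x)=\det(v_{\ell_n},\dots,v_{\ell_1}).
\]
This follows from \eqref{weyl} by row operations when the $x_i$ are distinct, and by continuity in general.

(i) Consecutive $\ell_j$ differ by at most $g+1$. If the determinant vanished, a nonzero polynomial with exponents $\ell_n,\dots,\ell_1$ would have $n$ zeros in $\Gamma_\theta$. This contradicts Theorem \ref{count} with $r=n-1$.

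(ii) Let $\mu_j=\lambda_j-1$ and $\rho=\chi_\lambda(x)/\chi_\mu(x)$. The exponents belonging to $\mu$ are obtained by replacing $\ell_j$ with $\ell_j-1$, and by (i) the corresponding vectors form a basis. Cramer's rule gives
\[
v_{\ell_j}=\rho\,v_{\ell_j-1}+\sum_{i\ne j}b_iv_{\ell_i}
\]
for some numbers $b_i$. Hence $z^{\ell_j}-\rho z^{\ell_j-1}-\sum_{i\ne j}b_iz^{\ell_i}$ has $n$ zeros in $\Gamma_\theta$. This is the equality case of Theorem \ref{count} with $r=n$, and the adjacent exponents $\ell_j-1,\ell_j$ give $\rho\in\Gamma_\theta$.
\end{proof}

Our extremal examples are the partitions
\begin{equation}\label{stair}
\sigma=(g(n-1),g(n-2),\dots,g,0),\qquad \tau=\sigma-(1,0,\dots,0).
\end{equation}
Put $a=1/(g+1)$ and $y_i=x_i^{g+1}$, where $x_i>0$. By \eqref{weyl}, $\chi_\tau(x)/\chi_\sigma(x)$ is the divided difference $[y_1,\dots,y_n]\,y^{n-1-a}$. We have
\[
y^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{w^{a-1}\,dw}{1+wy},\qquad
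[y_1,\dots,y_n]\frac{y^{n-1}}{1+wy}=\prod_{i=1}^n\frac1{1+wy_i},
\]
and so
\begin{equation}\label{integral}
\frac{\chi_\tau(x)}{\chi_\sigma(x)}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{w^{a-1}\,dw}{\prod_{i=1}^n(1+wx_i^{g+1})}.
\end{equation}

\begin{theorem}\label{aperture}
Let $g\ge1$ and $\pi/(g+1)<\theta\le2\pi$. For all sufficiently large even $n$, the polynomial $\chi_\tau$ has a zero in $\Gamma_\theta^n$, although $g(\tau)\le g$.
\end{theorem}

\begin{proof}
Let $n=2r$. Take $r$ of the variables equal to $e^{a\eta}$ and the others equal to $e^{-a\eta}$. For real $\eta$, formula \eqref{integral} reads
\[
\chi_\tau(x)=\frac{\sin\pi a}{\pi}\,\chi_\sigma(x)\,J_r(\cosh\eta),\qquad
J_r(\xi)=\int_0^\infty\frac{w^{a-1}\,dw}{(1+2\xi w+w^2)^r}.
\]
As $J_r$ is holomorphic off $(-\infty,-1]$, the identity extends to $|\im\eta|<\pi$. The substitution $w=v/\sqrt r$ shows that
\[
r^{a/2}J_r(\zeta/\sqrt r)\longrightarrow E(\zeta)=\int_0^\infty v^{a-1}e^{-2\zeta v-v^2}\,dv
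\]
locally uniformly on $\mathbb{C}$. Here the tails are controlled because, for $v\ge4|\zeta|$, the integrands are bounded in modulus by $v^{a-1}(1+v^2/2)^{-1}$.

The entire function $E$ has order at most two, and $\zeta^aE(\zeta)$ has a finite positive limit as $\zeta\to+\infty$. So $E$ is not the exponential of a polynomial, and by Hadamard's theorem it has a zero. By Hurwitz's theorem, $J_r$ has zeros $\xi_r\to0$ for large $r$. Write $\xi_r=\cosh\eta_r$ with $\eta_r\to i\pi/2$. The coordinates of the corresponding zero of $\chi_\tau$ have two arguments, whose difference $2a\im\eta_r$ tends to $a\pi<\theta$. Since $\chi_\tau$ is homogeneous, we can rotate this zero into $\Gamma_\theta^n$.
\end{proof}

\section{Symmetric Anti-norms Built from Characters}

We recall a part of L\"owner's theorem \cite[Chapter V]{Bha97}. If $f$ is continuous on $\Gamma_\pi\cup(0,\infty)$, positive on $(0,\infty)$, and maps $\Gamma_\pi$ holomorphically into itself, then $f$ is operator monotone and concave on $(0,\infty)$.

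\begin{theorem}\label{pick}
Let $g\ge1$, $\mu\subsetneq\lambda$, $g(\lambda),g(\mu)\le g$, $d=|\lambda|-|\mu|$ and $0<t\le1/(g+1)$. Let $M:\Gamma_\pi\cup(0,\infty)\to\mathcal{M}_n$ be continuous, and holomorphic on $\Gamma_\pi$. Suppose that the spectrum of $M(z)$ lies in $\Gamma_{t\pi}$ for $z\in\Gamma_\pi$ and in $(0,\infty)$ for $z>0$. Then
\[
f(z)=\left(\frac{\chi_\lambda(M(z))}{\chi_\mu(M(z))}\right)^{\frac1{td}}
\]
is operator monotone and concave on $(0,\infty)$.
\end{theorem}

\begin{proof}
We first remove one box from $\lambda$ while keeping all gaps at most $g$. Let $i$ be the first index at which $\lambda_i-\mu_i$ is maximal, and let $j$ be the last index with $\lambda_j=\lambda_i$. Then $\lambda_j-\mu_j\ge\lambda_i-\mu_i>0$, so lowering $\lambda_j$ by one gives a partition that still contains $\mu$. Only the gap between rows $j-1$ and $j$ can grow. If $j>i$, it becomes $1$. If $j=i>1$, it remains at most $g$, because $\lambda_{i-1}-\lambda_i<\mu_{i-1}-\mu_i\le g$.

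By repeating this step we obtain partitions $\mu=\nu_0\subsetneq\dots\subsetneq\nu_d=\lambda$ with $g(\nu_m)\le g$. By Theorem \ref{sector}, each function
\[
\rho_m(z)=\chi_{\nu_m}(M(z))/\chi_{\nu_{m-1}}(M(z))
\]
maps $\Gamma_\pi$ holomorphically into $\Gamma_{t\pi}$. It is continuous up to $(0,\infty)$ and positive there. With the principal logarithm, $\frac1{td}\sum_{m=1}^d\log\rho_m$ has imaginary part in $(0,\pi)$ on $\Gamma_\pi$. Its exponential extends $f$, and L\"owner's theorem applies.
\end{proof}

\begin{theorem}\label{anti}
Let $g\ge1$, $\mu\subsetneq\lambda$, $g(\lambda),g(\mu)\le g$ and $0<t\le1/(g+1)$. Then $N=N_{\lambda,\mu,t}$ is a symmetric anti-norm:
\[
N(A+B)\ge N(A)+N(B),\qquad A,B\in\mathcal{P}_n .
\]
\end{theorem}

\begin{proof}
Only superadditivity needs proof. For $z\in\Gamma_\pi$, the matrix $A+zB$ has positive definite imaginary part, so its spectrum lies in $\Gamma_\pi$. Theorem \ref{pick} with $M(z)=(A+zB)^t$ shows that $f(z)=N(A+zB)$ is concave on $(0,\infty)$, and by continuity on $[0,\infty)$. Hence
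\[
N(A+B)-N(A)=f(1)-f(0)\ge\lim_{z\to\infty}\frac{f(z)-f(0)}z=N(B).\qedhere
\]
\end{proof}

Next we consider the H\"older inequality. It can fail for quotients, for instance for $\det A/\tr A$ on $\mathcal{P}_2$, but it holds in the two cases that matter here.

\begin{theorem}\label{holderthm}
For all $t>0$ and $\lambda\ne0$, the function $N_{\lambda,t}$ satisfies \eqref{holder} for invertible $S,T$. So does $N_{\sigma,\tau,t}$, with $\sigma,\tau$ as in \eqref{stair}.
\end{theorem}

\begin{proof}
We have $N_{\lambda,t}(|X|^r)^{1/r}=\|\pi_\lambda(X)\|_{rt}^{1/|\lambda|}$. The first assertion is therefore the H\"older inequality for Schatten quasi-norms, applied to $\pi_\lambda(ST)=\pi_\lambda(S)\pi_\lambda(T)$.

For the second, substitute $w=e^u$ and $x_i=e^{t\eta_i}$ in \eqref{integral}. The new integrand is log-concave in $(u,\eta)$. Marginals of log-concave functions are log-concave \cite{Pre73}, so the symmetric function $L(\eta)=\log N_{\sigma,\tau,t}(\diag e^\eta)$ is convex. Let $\alpha,\beta,\gamma$ be the vectors of logarithms of the decreasingly ordered singular values of $S,T,ST$. Horn's majorization $\gamma\prec\alpha+\beta$ gives
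\[
L(r\gamma)\le L(r\alpha+r\beta)\le\frac r{r_1}L(r_1\alpha)+\frac r{r_2}L(r_2\beta),
\]
which is \eqref{holder}.
\end{proof}

We turn to necessary conditions. A function $F$ is Schur-concave if $x\prec y$ implies $F(x)\ge F(y)$. If some positive power of a positive symmetric function is concave, then the function is Schur-concave. In particular, $\chi_\lambda(x^t)/\chi_\mu(x^t)$ is Schur-concave whenever $N_{\lambda,\mu,t}$ is an anti-norm. We write $(k)=(k,0,\dots,0)$ and $h_k=\chi_{(k)}$, so that $h_k$ is the character of the $k$-th symmetric power.

\begin{theorem}\label{necessary}
Let $t>0$ and $g,k\ge1$.
\begin{enumerate}
\item[(i)] If $\chi_\sigma(x^t)/\chi_\tau(x^t)$ is Schur-concave on $(0,\infty)^n$, then $t\le\dfrac{n+1}{(g+1)n-1}$.
\item[(ii)] If $h_k(x^t)$ is Schur-concave on $(0,\infty)^n$, then $t\le3/(k+2)$.
\end{enumerate}
In particular, $1/(g+1)$ cannot be replaced in Theorem \ref{anti} by a larger constant depending only on $g$, even for quotients that satisfy \eqref{holder}.
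\end{theorem}

\begin{proof}
Let $\mu\subsetneq\lambda$ and $d=|\lambda|-|\mu|$, and suppose that $F(x)=\chi_\lambda(x^t)/\chi_\mu(x^t)$ is Schur-concave. Then
\begin{equation}\label{mean}
F(x)\le F(1,\dots,1)\Big(\frac1n\sum_ix_i\Big)^{td}.
\end{equation}
Take $x_i=e^{\varepsilon((n+1)/2-i)}$. The determinants in \eqref{weyl} become Vandermonde determinants, and with $\ell'_j=\mu_j+n-j$ we get
\[
F(x)=\prod_{i<j}\frac{\sinh(\varepsilon t(\ell_i-\ell_j)/2)}{\sinh(\varepsilon t(\ell'_i-\ell'_j)/2)},\qquad
\frac1n\sum_ix_i=\frac{\sinh(n\varepsilon/2)}{n\sinh(\varepsilon/2)}.
\]
Since $\log(\sinh u/u)=u^2/6+O(u^4)$, the terms of order $\varepsilon^2$ in \eqref{mean} give
\begin{equation}\label{casimir}
t\sum_{i<j}\big[(\ell_i-\ell_j)^2-(\ell'_i-\ell'_j)^2\big]\le d(n^2-1).
\end{equation}

In case (i), $d=1$ and the sum equals $\sum_{m=1}^{n-1}(2(g+1)m-1)=(n-1)((g+1)n-1)$. In case (ii), letting $x_3,\dots,x_n\to0$ reduces the problem to $n=2$, where \eqref{casimir} reads $tk(k+2)\le3k$. The last assertion follows from (i), with $n\to\infty$, and Theorem \ref{holderthm}.
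\end{proof}

For symmetric powers the necessary condition is also sufficient. When $k\ge2$ this range is beyond the reach of the sector argument, since $h_k(1,e^{2\pi i/(k+1)})=0$ and $2/(k+1)<3/(k+2)$.

\begin{theorem}\label{sym}
Let $k\ge1$ and $t>0$. Then $N_{(k),t}$ is a symmetric anti-norm on $\mathcal{P}_n$ if and only if $t\le3/(k+2)$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{necessary}(ii). For sufficiency, put $\beta=2(k-1)/(3k)$. We claim that on $(0,\infty)^n$
\begin{equation}\label{mixed}
h_k\,\partial_1\partial_2h_k\ge\beta\,\partial_1h_k\,\partial_2h_k .
\end{equation}

First let $n=2$, so that $h_k=\sum_{i=0}^kx_1^ix_2^{k-i}$. Write
\[
x_1x_2\big(h_k\,\partial_1\partial_2h_k-\beta\,\partial_1h_k\,\partial_2h_k\big)=\sum_{r=0}^{2k}\gamma_rx_1^rx_2^{2k-r}.
\]
By symmetry $\gamma_r=\gamma_{2k-r}$, and for $0\le r\le k$,
\[
\gamma_r=\sum_{i=0}^r\big[i(k-i)-\beta i(k-r+i)\big]=\frac{r(r+1)}{18k}\big(3k^2+k+2-(4k+2)r\big).
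\]
Put $r_0=(3k^2+k+2)/(4k+2)\le k$. Then $\gamma_r\ge0$ if $|k-r|\ge k-r_0$, and $\gamma_r\le0$ otherwise. At $(1,1)$ we have $h_k=k+1$, $\partial_ih_k=(k+1)k/2$ and $\partial_1\partial_2h_k=(k+1)k(k-1)/6$, whence $\sum_r\gamma_r=0$. By homogeneity we may take $(x_1,x_2)=(e^{\eta/2},e^{-\eta/2})$. The polynomial then equals
\[
\sum_{r=0}^{2k}\gamma_r\big[\cosh((k-r)\eta)-\cosh((k-r_0)\eta)\big],
\]
and every term is nonnegative.

Now let $n\ge3$. We use the representation $k!\,h_k(x)=\mathbb{E}(\sum_ix_i\xi_i)^k$, where the $\xi_i$ are independent standard exponential variables \cite[Lemma 12]{Sra18}. Put
\[
S=\xi_1+\xi_2,\qquad U=\xi_1/S,\qquad Y=S^{-1}\sum_{i\ge3}x_i\xi_i .
\]
The variable $U$ is uniform on $[0,1]$ and independent of $(S,Y)$, and
\[
\sum_ix_i\xi_i=S\big[U(x_1+Y)+(1-U)(x_2+Y)\big].
\]
Since $\int_0^1(ua+(1-u)b)^k\,du=h_k(a,b)/(k+1)$, it follows that
\begin{equation}\label{mixture}
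h_k(x)=\int_0^\infty h_k(x_1+y,x_2+y)\,d\omega(y),
\end{equation}
where $\omega$ is a positive measure that does not depend on $x_1,x_2$.

For $i=1,2$ let $\alpha_i(y)=(\partial_i\log h_k)(x_1+y,x_2+y)$. In two variables $(\partial_1+\partial_2)h_k=(k+1)h_{k-1}$. Also, $h_k/h_{k-1}=x_1+x_2^k/h_{k-1}$ increases in $x_2$, and by symmetry in $x_1$. Therefore
\[
\alpha_i'(y)=(k+1)\,\partial_i\Big(\frac{h_{k-1}}{h_k}\Big)(x_1+y,x_2+y)\le0 .
\]
Let $\langle\cdot\rangle$ denote the mean with respect to the probability measure $h_k(x_1+y,x_2+y)\,d\omega(y)/h_k(x)$. Differentiate \eqref{mixture}. The case $n=2$ and Chebyshev's inequality for two decreasing functions give
\[
\frac{\partial_1\partial_2h_k(x)}{h_k(x)}\ge\beta\langle\alpha_1\alpha_2\rangle\ge\beta\langle\alpha_1\rangle\langle\alpha_2\rangle
=\beta\,\frac{\partial_1h_k(x)\,\partial_2h_k(x)}{h_k(x)^2}.
\]
This proves \eqref{mixed}.

Finally, let $t\le3/(k+2)$, which means $1-1/(kt)\le\beta$, and put $F(y)=h_k(y^t)^{1/(kt)}$. For $i\ne j$, the derivative $F_{ij}$ is a positive multiple of $h_k\partial_i\partial_jh_k-(1-\frac1{kt})\partial_ih_k\partial_jh_k$, evaluated at $y^t$. So $F_{ij}\ge0$ by \eqref{mixed} and symmetry. Homogeneity gives $\sum_jF_{ij}y_j=0$, and hence, for $v\in\mathbb{R}^n$,
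\[
\sum_{i,j}F_{ij}v_iv_j=-\sum_{i<j}F_{ij}\,y_iy_j\Big(\frac{v_i}{y_i}-\frac{v_j}{y_j}\Big)^2\le0 .
\]
Thus $F$ is concave, and so it is Schur-concave and superadditive. If $a,b,c$ are the decreasingly ordered eigenvalue vectors of $A,B,A+B$, Ky Fan's majorization $c\prec a+b$ yields $F(c)\ge F(a+b)\ge F(a)+F(b)$.
\end{proof}

Every symmetric anti-norm increases under unital trace preserving positive maps. For this weaker property we can determine the best constant, in terms of $g$, for single characters.

\begin{corollary}\label{unital}
Let $g\ge1$, $g(\lambda)\le g$ and $0<t\le3/(g+2)$. Then
\[
\chi_\lambda(\Phi(A)^t)\ge\chi_\lambda(A^t)
\]
for every $A\in\mathcal{P}_n$ and every unital trace preserving positive linear map $\Phi$ on $\mathcal{M}_n$. For $\lambda=(g)$ this statement fails for every larger $t$.
\end{corollary}

\begin{proof}
The spectra of the matrices $\Phi(A)$ are exactly the vectors majorized by the spectrum of $A$. So the statement is equivalent to the Schur-concavity of $\chi_\lambda(x^t)$, and the last assertion is Theorem \ref{necessary}(ii).

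By symmetry it suffices to prove Schur-concavity in $(x_1,x_2)$. The branching rule, applied twice, gives
\[
\chi_\lambda(x)=\sum_\nu\chi_\nu(x_3,\dots,x_n)\sum_\kappa x_1^{|\lambda|-|\kappa|}x_2^{|\kappa|-|\nu|},
\]
where $\kappa$ has $n-1$ entries and interlaces $\lambda$, while $\nu$ has $n-2$ entries and interlaces $\kappa$. For fixed $\nu$, the $\kappa_i$ run independently over integer subintervals of $[\lambda_{i+1},\lambda_i]$. A nonempty inner sum therefore equals $x_1^ax_2^b\prod_ih_{k_i}(x_1,x_2)$ with $a,b\ge0$ and $0\le k_i\le g$. It is symmetric, because the $\chi_\nu$ are linearly independent, so $a=b$. The function $(x_1x_2)^{ta}$ is Schur-concave, and so is each $h_{k_i}(x_1^t,x_2^t)$ by Theorem \ref{sym}. Sums and products of nonnegative Schur-concave functions are Schur-concave.
\end{proof}

\section{Lieb's Concavity Theorem for Characters}

For single characters, an extension of Lieb's theorem now follows from Theorems \ref{anti} and \ref{holderthm} together with \cite[Theorem 4.4]{Shi19}. To include the quotients that do not satisfy \eqref{holder}, we use the sector argument of Epstein and Hiai \cite{Eps73,Hia13}.

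\begin{theorem}\label{lieb}
Let $g\ge1$, $\mu\subsetneq\lambda$, $g(\lambda),g(\mu)\le g$ and $d=|\lambda|-|\mu|$. Let $0<p,q\le1$ and $s>0$, and put $t=s(p+q)$.
\begin{enumerate}
\item[(i)] If $t\le1/(g+1)$ and $K\in\mathcal{M}_n$ is invertible, then
\[
(A,B)\mapsto\left(\frac{\Psi^\lambda_{p,q,s}(A,B)}{\Psi^\mu_{p,q,s}(A,B)}\right)^{c}
\]
is jointly concave on $\mathcal{P}_n\times\mathcal{P}_n$ for $0<c\le1/(td)$, in particular for $c=1/d$. If $\mu=0$, then $K$ may be arbitrary.
\item[(ii)] If $t>1/(g+1)$, $(\lambda,\mu)=(\sigma,\tau)$, $K=I$ and $n$ is sufficiently large, then this function is not jointly concave for any $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By continuity we may assume $p,q<1$. Suppose that $T\in\mathcal{M}_n$ has $\im T>0$. The formula
\[
T^p=\frac{\sin p\pi}{\pi}\int_0^\infty u^{p-1}\big(I-u(uI+T)^{-1}\big)\,du
\]
shows that $\im T^p>0$. The same applies to $-T^*$, and $(-T^*)^p=e^{ip\pi}(T^p)^*$. Consequently $v^*T^pv\in\Gamma_{p\pi}$ for every vector $v\ne0$.

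Fix $A,A',B,B'\in\mathcal{P}_n$ and put
\[
X(z)=K^*(A+zA')^pK,\qquad Y(z)=(B+zB')^q .
\]
Let $z\in\Gamma_\pi$, and let $XYv=\zeta v$ with $v\ne0$. With $w=Yv\ne0$ we have $w^*Xw=\zeta\,\overline{v^*Yv}$. Since $w^*Xw\in\Gamma_{p\pi}$ and $v^*Yv\in\Gamma_{q\pi}$, it follows that $\zeta\in\Gamma_{(p+q)\pi}$. For $z>0$, the matrix $XY$ is similar to $Y^{1/2}XY^{1/2}\in\mathcal{P}_n$.

Define $M(z)=(X(z)Y(z))^s$ by the holomorphic functional calculus, using the branch $(p+q-2)\pi<\arg\zeta<(p+q)\pi$. Then $M$ satisfies the hypotheses of Theorem \ref{pick}. Hence, for $F=(\Psi^\lambda_{p,q,s}/\Psi^\mu_{p,q,s})^{1/(td)}$, the function $z\mapsto F(A+zA',B+zB')$ is concave on $(0,\infty)$. Since $F$ is continuous and homogeneous of degree one, we obtain
\[
F(A+A',B+B')\ge F(A,B)+F(A',B')
\]
as in the proof of Theorem \ref{anti}. Thus $F$ is jointly concave, and so are its powers with exponent in $(0,1]$. When $\mu=0$, singular $K$ are covered by continuity.

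(ii) For $A=B=\diag x$ the function equals $(\chi_\sigma(x^t)/\chi_\tau(x^t))^c$, and Theorem \ref{necessary}(i) applies.
\end{proof}

For symmetric powers, the variational method gives the exact range. We need the following theorem of Hiai \cite{Hia13}: if $N$ is a symmetric anti-norm, continuous on the positive semidefinite matrices, and $0<p\le1$, then $A\mapsto N((L^*A^pL)^{1/p})$ is concave on $\mathcal{P}_n$ for every invertible $L$.

\begin{theorem}\label{liebsym}
Let $k\ge1$, $0<p,q\le1$ and $s>0$. The function $\big(\Psi^{(k)}_{p,q,s}\big)^{1/k}$ is jointly concave on $\mathcal{P}_n\times\mathcal{P}_n$ for every $K\in\mathcal{M}_n$ if and only if
\[
s(p+q)\le\frac3{k+2}.
\]
\end{theorem}

\begin{proof}
Put $t=s(p+q)$. Necessity follows from Theorem \ref{necessary}(ii) by taking $K=I$ and $A=B=\diag x$.

Conversely, let $t\le3/(k+2)$. By continuity we may assume that $K$ is invertible. By Theorems \ref{holderthm} and \ref{sym}, $N=N_{(k),t}$ is a symmetric anti-norm satisfying \eqref{holder}. The variational representation of \cite{Shi19} therefore holds:
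\begin{align*}
\big(\Psi^{(k)}_{p,q,s}(A,B)\big)^{\frac1{kt}}
&=N\Big(\big(B^{\frac q2}K^*A^pKB^{\frac q2}\big)^{\frac1{p+q}}\Big)\\
&=\min_{Z\in\mathcal{P}_n}\Big\{\frac p{p+q}N\Big(\big(Z^{-\frac12}K^*A^pKZ^{-\frac12}\big)^{\frac1p}\Big)
+\frac q{p+q}N\Big(\big(Z^{\frac12}B^qZ^{\frac12}\big)^{\frac1q}\Big)\Big\}.
\end{align*}
Indeed, the inequality $\le$ follows from \eqref{holder}, with $S=A^{p/2}KZ^{-1/2}$, $T=Z^{1/2}B^{q/2}$, $r_1=2/p$ and $r_2=2/q$, and from the arithmetic-geometric mean inequality. Equality is attained at the weighted geometric mean
\[
Z=B^{-\frac q2}\big(B^{\frac q2}K^*A^pKB^{\frac q2}\big)^{\frac q{p+q}}B^{-\frac q2},
\]
where all three arguments of $N$ have the same spectrum. By Hiai's theorem the expression in braces is jointly concave for each $Z$, and so is its minimum. Since $t\le1$, the $t$-th power of the minimum is jointly concave as well.
\end{proof}

\begin{remark}
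Let $t_g$ be the supremum of those $t>0$ for which $N_{\lambda,t}$ is an anti-norm for all $n$ and all $\lambda\ne0$ with $g(\lambda)\le g$. Theorems \ref{anti} and \ref{sym} give
\[
\frac1{g+1}\le t_g\le\frac3{g+2}.
\]
Corollary \ref{unital} suggests that the upper bound is the true value, but we have not proved this. Theorems \ref{aperture} and \ref{necessary}(i) show that the lower bound cannot be raised by widening the zero-free sector or by improving the constant for all one-box quotients.
\end{remark}

\end{document}
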